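# Consistent Autoregressive Spectral Estimates When the Spectral Density Has Zeros

Claude

*Autonomous unpublished manuscript*

**Abstract**

The consistency theory of autoregressive (AR) spectral estimates, from Berk (1974) for linear series to Wang and Politis (2021) for nonlinear ones, requires a spectral density bounded away from zero. We show that this requirement can be deleted. If the physical dependence measures of order $\alpha>2$ have tail sums $O(m^{-\beta})$ with $\beta>1/2$, the Yule–Walker spectral estimate is uniformly consistent, whatever the zeros of the spectral density. The result holds simultaneously for all diverging orders up to $n^\gamma$, $\gamma<1-2/\alpha$, and comes with an explicit rate. It carries over to orders chosen by AIC and to the AR-based autocovariance matrix estimator. The exponent $1/2$ is sharp: for every $\beta<1/2$ the estimate can diverge, even for a Gaussian series.

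**Keywords:** Nonlinear time series, Non-invertibility, Spectral density, Covariance matrix estimation

## 1 Introduction

Suppose $X_1,\ldots,X_n$ is a stretch of a real stationary series with mean zero and autocovariances $\gamma_k$, where $\gamma_0>0$. The objects to be estimated are

$$f(\lambda)=\frac1{2\pi}\sum_k\gamma_ke^{ik\lambda}\qquad\text{and}\qquad\Gamma_n=[\gamma_{|i-j|}]_{i,j=1}^n .$$

A standard method is to fit an AR($p$) model of large order and report the spectral density and autocovariance matrix of the fit.

Berk (1974) proved consistency of the spectral estimate for linear series with $f>0$. Long autoregressions were studied further by Hannan and Kavalieris (1986) and Bühlmann (1995), and on lattices by Gupta (2018). McMurry and Politis (2015, Rejoinder) proposed the matrix estimator. Wang and Politis (2021, Theorems 3 and 4) proved consistency of both estimators for nonlinear series. They assume physical dependence with moment order $\alpha>4$ and decay exponent $\beta>1/2$, an order $p=O(n^\gamma)$ with $\gamma<1/3$, and $\min f>0$.

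Positivity is central to all these proofs. It supplies an AR($\infty$) representation, the inequality of Baxter (1962), and a bound on $\Gamma_p^{-1}$. Yet it fails after one unnecessary ordinary or seasonal differencing, and lag-window estimators do not need it (Xiao and Wu, 2012). The closest statistical work allowing zeros is Poskitt (2007). It concerns linear processes and gives rates for the fitted coefficients that deteriorate with the smallest eigenvalue of $\Gamma_p$. On the deterministic side, Martínez-Finkelshtein, McLaughlin and Saff (2006) analyze the prediction polynomials of analytic weights with finitely many algebraic singularities. We know of no uniform consistency theorem that allows general zeros, even for Gaussian data.

In this paper we prove the consistency statements of Wang and Politis (2021) with no positivity assumption and nothing in its place. We also weaken $\alpha>4$ to $\alpha>2$ and replace $\gamma<1/3$ by $\gamma<1-2/\alpha$. Finally, we show that the exponent $1/2$ cannot be lowered.

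Section 2 sets up the estimators. Section 3 contains the results on the spectral estimate, and Section 4 those on the matrix estimate. Section 5 discusses what remains open. Proofs are in the Appendices.

## 2 Construction of the AR-based estimators

Let $\hat\gamma_k=n^{-1}\sum_{t=1}^{n-|k|}(X_t-\bar X)(X_{t+|k|}-\bar X)$. The Yule–Walker fit of order $p$ is defined by

$$\sum_{j=1}^p\hat\phi_j\hat\gamma_{k-j}=\hat\gamma_k\quad(1\le k\le p),\qquad\hat\sigma_p^2=\hat\gamma_0-\sum_{j=1}^p\hat\phi_j\hat\gamma_j .$$

With $\hat\Phi(z)=1-\sum_j\hat\phi_jz^j$, the spectral estimate is

$$\hat f_p(\lambda)=\frac{\hat\sigma_p^2}{2\pi|\hat\Phi(e^{i\lambda})|^2}.$$

Unless the sample is constant, the fit is unique and causal, and it reproduces $\hat\gamma_0,\ldots,\hat\gamma_p$ (Brockwell and Davis, 1991, Section 8.1). We write $\hat\Gamma^{AR}_{n,p}$ for the $n\times n$ autocovariance matrix of the fitted model. Replacing $\hat\gamma_k$ by $\gamma_k$ gives the population quantities $\sigma_p^2$ and $f_p$.

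Throughout, $\int v$ means $(2\pi)^{-1}\int_{-\pi}^\pi v(\theta)\,d\theta$, and convolutions and norms on the circle are normalized likewise. Distances $|\theta-\lambda|$ are measured on the circle, and $B(\lambda,r)$ is the arc $|\theta-\lambda|\le r$. The operator $P_J$ retains the Fourier frequencies in $J$. Put

$$F=2\pi f,\qquad x(\theta)=n^{-1/2}\sum_{t=1}^n(X_t-\bar X)e^{it\theta},\qquad I=|x|^2,\qquad\mu(S)=\int 1_SI .$$

The Fourier coefficients of the periodogram $I$ are the $\hat\gamma_k$.

Our proofs never compare vectors of AR coefficients. They rest instead on the following forms of the classical Wronskian and Christoffel–Darboux identities for orthogonal polynomials (Simon, 2005).

**Lemma 1.** *Let $w\ge0$ be even and not identically zero, let $v$ be real, and let both have absolutely summable Fourier coefficients. Let $\Phi,\sigma^2$ be the Yule–Walker solution of order $p$ for the coefficients of $w$. Put*

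$$a(\theta)=\Phi(e^{i\theta})/\sigma,\quad G_v=P_{\ge0}(\bar av),\quad H_v=P_{>p}(av),\quad\nu=|a|^2w,\quad\nu_+=P_{>0}\nu .$$

*Then $\int\nu=1$ and*

$$aw=\overline{G_w}+H_w,\qquad\bar aH_w=\nu_+,\qquad aG_w=1+\nu_+.\tag{1}$$

*For each $\lambda$ there is a trigonometric polynomial $Q_\lambda$ of degree at most $p$, not depending on $v$, such that $|Q_\lambda(\theta)||1-e^{i(\theta-\lambda)}|\le2|a(\theta)|$ and*

$$\int Q_\lambda v=G_v(\lambda)-\frac{\overline{a(\lambda)}}{a(\lambda)}H_v(\lambda),\qquad\int Q_\lambda w=\frac1{a(\lambda)}.\tag{2}$$

Note that $|a|^{-2}$ equals $2\pi f_p$ when $w=F$, and $2\pi\hat f_p$ when $w=I$.

## 3 Consistency of the AR-based spectral estimator

Assume from now on that $X_t$ is a fixed measurable function of $(\epsilon_t,\epsilon_{t-1},\ldots)$, with i.i.d. $\epsilon_t$. Let $X_t'$ be obtained by replacing $\epsilon_0$ with an independent copy. As in Wu (2005), put

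$$\delta_\alpha(t)=\|X_t-X_t'\|_\alpha,\qquad\Theta_\alpha(m)=\sum_{t\ge m}\delta_\alpha(t).$$

We begin with a substitute for Baxter's inequality that does not involve $\min f$.

**Theorem 1.** *If $\sum_{m\ge1}\Theta_2(m)^2<\infty$, then $f_p\to f$ uniformly, and for every $\lambda$*

$$\sum_{p\ge0}\Big(\sqrt{f_p(\lambda)}-\sqrt{f(\lambda)}\Big)^2\le\frac2\pi\sum_{m\ge1}\Theta_2(m)^2 .$$

For the estimator we use the following condition.

**Assumption A.** For some $\alpha>2$ and $\beta>1/2$, we have $\Theta_\alpha(0)<\infty$ and $\Theta_\alpha(m)=O(m^{-\beta})$. The exponent $\gamma$ satisfies $0<\gamma<1-2/\alpha$.

We may and do take $\beta<1$. Fix $\kappa$ and define $N,\eta$ by

$$0<2\kappa<\min\Big\{\gamma\big(\beta-\tfrac12\big),\ \tfrac12\big(1-\tfrac2\alpha-\gamma\big)\Big\},\qquad N=\lceil n^\gamma\rceil,\qquad\eta=n^{-\kappa}.$$

Randomness enters the proof through three lemmas. The first says that a flat-top estimator (Politis and Romano, 1995) has small relative error down to the level $1/N$.

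**Lemma 2.** *Under Assumption A, with probability tending to one, there is a real trigonometric polynomial $\tilde F$ with Fourier coefficients $\hat\gamma_k$ for $|k|\le5N$ such that $|\tilde F-F|\le\eta^2(F+1/N)$ everywhere.*

The second says that sample autocovariance matrices cannot be too ill-conditioned, however small $f$ may be.

**Lemma 3.** *Under Assumption A there is a $C$ such that, with probability tending to one, every $q(\theta)=\sum_{j=0}^Nq_je^{ij\theta}$ satisfies $\|q\|_\infty^2\le e^{C\log^2n}\int|q|^2I$.*

The third excludes spurious spectral lines. This matters because an AR fit can turn a faint line inside a trough of the spectrum into a tall peak.

**Lemma 4.** *Under Assumption A, with probability tending to one,*

$$I(\lambda)\le(\log n)^9\big\{r^{-1}\mu(B(\lambda,r))+r^{2\beta}\big\}\quad\text{for all $\lambda$ and all }0<r\le1.\tag{3}$$

We can now state the main result. Let $\Omega(p)=\int(1+pF)^{-1}$.

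**Theorem 2.** *Under Assumption A there are constants $C,c>0$ such that, with probability tending to one, simultaneously for all $1\le p\le n^\gamma$,*

$$\sup_\lambda\Big|\sqrt{\hat f_p(\lambda)}-\sqrt{f(\lambda)}\Big|\le C\,\Omega(p)^{1/4}+n^{-c}.\tag{4}$$

*Moreover, $\Omega(p)=o(1/\log p)$. Hence, if $p\to\infty$ and $p=O(n^\gamma)$, then*

$$\sup_\lambda|\hat f_p(\lambda)-f(\lambda)|\to0\quad\text{in probability.}$$

**Remark 1.** The hypotheses of Theorem 3 of Wang and Politis (2021) imply Assumption A. Under their moment condition Theorem 2 allows orders beyond $\sqrt n$. If the dependence condition holds for all $\alpha$, it allows every $\gamma<1$.

**Remark 2.** The zeros of $f$ may be infinite in number and of infinite order. If there are finitely many, each of order at most $2d$ with $d\ge1$, then $\Omega(p)=O(p^{-1/(2d)})$ and the rate is polynomial. This covers over-differenced nonlinear series.

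Because (4) is simultaneous in $p$, the order may depend on the data.

**Corollary 1.** *Under Assumption A, let $\hat p$ minimize $n\log\hat\sigma_p^2+c_np$ over $1\le p\le n^\gamma$, where $c_n=o(n)$. Then $\sup_\lambda|\hat f_{\hat p}(\lambda)-f(\lambda)|\to0$ in probability. In particular, this holds for AIC and BIC.*

The exponent $1/2$ in Assumption A is best possible.

**Theorem 3.** *Let $0<\beta<1/2$. There are a Gaussian linear process and deterministic orders $p_n\to\infty$, $p_n\le\log n$, such that $\Theta_\alpha(m)=O(m^{-\beta})$ for every $\alpha$ and $f(0)=0$, but $\hat f_{p_n}(0)\to\infty$ in probability.*

## 4 Consistency of the AR-based autocovariance matrix estimator

Let $\rho(\cdot)$ denote the operator norm. The norm of a Toeplitz matrix is at most the supremum of its symbol, so the preceding results transfer to $\hat\Gamma^{AR}_{n,p}$.

**Theorem 4.** *Under Assumption A there are $C,c>0$ such that, with probability tending to one,*

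$$\rho(\hat\Gamma^{AR}_{n,p}-\Gamma_n)\le C\big(\Omega(p)^{1/4}+n^{-c}\big)\quad\text{for all }1\le p\le n^\gamma .$$

*For $\hat p$ as in Corollary 1, $\rho(\hat\Gamma^{AR}_{n,\hat p}-\Gamma_n)\to0$ in probability. In Theorem 3 the orders can be chosen so that also $\rho(\hat\Gamma^{AR}_{n,p_n}-\Gamma_n)\to\infty$ in probability.*

## 5 Discussion

Under Assumption A, AR-based estimators share with lag-window estimators the property of being consistent whether or not the series is invertible. No ridge, taper or other modification of the Yule–Walker fit is needed.

The rate in (4) is designed to hold for every spectral density, and we do not claim that it is optimal. When $\min f>0$, the bounds of Wang and Politis (2021) can be smaller. We also leave open the boundary case $\beta=1/2$, and whether the restriction $\gamma<1-2/\alpha$ is necessary when $f$ has zeros.

## Appendices

Constants $C,c>0$ may depend on the process and on $\alpha,\beta,\gamma,\kappa$, but not on $n,p,\lambda$. We take $n$ large.

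### Preliminaries

**Kernels.** Let $D_K(u)=K^{-1}\sum_{j=0}^{K-1}e^{iju}$, so that $|D_K(u)|\le\min\{1,\pi/(K|u|)\}$. Fejér's kernel is $\mathcal K_K=K|D_K|^2$. Jackson's kernel $\mathcal J_K\ge0$ has degree at most $K$ and integral one. It satisfies $\mathcal J_K(u)\le CK(1+K|u|)^{-4}$, and $\mathcal J_K(u)\ge cK$ for $|u|\le1/K$. We use Bernstein's inequality $\|t'\|_\infty\le k\|t\|_\infty$ for trigonometric polynomials $t$ of degree $k$.

**Smoothness.** Let $\mathcal F_k=\sigma(\epsilon_s:s\le k)$ and $\mathcal P_k=E(\cdot|\mathcal F_k)-E(\cdot|\mathcal F_{k-1})$. Then $\|\mathcal P_0X_j\|_2\le\delta_2(j)$ (Wu, 2005). By orthogonality, $F(\theta)=\|\sum_{j\ge0}e^{ij\theta}\mathcal P_0X_j\|_2^2$. Under Assumption A it follows that

$$\big|\sqrt{F(\theta)}-\sqrt{F(\lambda)}\big|\le\sum_j\delta_2(j)\min(2,j|\theta-\lambda|)\le C|\theta-\lambda|^\beta.\tag{5}$$

**Approximation by $K$-dependent series** (cf. Liu and Wu, 2010). Let $X_t^{(K)}=E(X_t|\epsilon_t,\ldots,\epsilon_{t-K})$, and let $F_K$ be $2\pi$ times its spectral density. Thus $F_K\ge0$ has degree at most $K$. For a series $Y$ and an integer interval $J$, write $S_J^Y(\lambda)=\sum_{t\in J}Y_te^{it\lambda}$.

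For fixed $j$, the variables $X_t^{(j)}-X_t^{(j-1)}$ are martingale differences in reversed time, with $L^\alpha$ norm at most $\delta_\alpha(j)$. Summing over $j>K$ gives $\|S_J^{X-X^{(K)}}(\lambda)\|_2\le C|J|^{1/2}K^{-\beta}$. Letting $|J|\to\infty$, we obtain

$$|\sqrt{F_K}-\sqrt F|\le CK^{-\beta}.\tag{6}$$

Since $E|S_J^X|^2=|J|\,\mathcal K_{|J|}*F$ and $2\beta>1$, (5) also gives

$$E|S_J^{X^{(K)}}(\lambda)|^2\le C(|J|F(\lambda)+1)\quad\text{for }|J|\le10K.\tag{7}$$

By Pinelis (1994, Proposition 2.1 and Theorem 4.1), a martingale $(M_k)$ with values in $L^q$, $q\ge2$, and differences $d_k$ satisfies

$$\big\|\max_k\|M_k\|_{L^q}\big\|_\alpha\le C_\alpha\sqrt q\,\Big(\sum_k\big\|\,\|d_k\|_{L^q}\big\|_\alpha^2\Big)^{1/2}.$$

For $q=\log n$, the $L^q$ and supremum norms are uniformly comparable on trigonometric polynomials of degree at most $n$. Applying this to the same martingales yields, for intervals $J_0\subset[1,n]$,

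$$\Big\|\max_{J\subset J_0}\sup_\lambda|S_J^{X-X^{(K)}}(\lambda)|\Big\|_\alpha\le C\sqrt{|J_0|\log n}\,K^{-\beta}.\tag{8}$$

### Lemma 1

*Proof.* The Yule–Walker equations say that $aw$ has coefficient $\sigma$ at frequency $0$ and coefficient zero at frequencies $1,\ldots,p$. This gives the first identity in (1), so $\nu=\overline{aG_w}+\bar aH_w$. The first summand has only frequencies $\le0$ and has mean one. The second has only frequencies $\ge1$. As $\nu$ is real, the rest of (1) follows.

Define

$$Q_\lambda(\theta)=\frac{\overline{a(\theta)}-\big(\overline{a(\lambda)}/a(\lambda)\big)e^{i(p+1)(\lambda-\theta)}a(\theta)}{1-e^{i(\lambda-\theta)}}.$$

The numerator vanishes at $\theta=\lambda$, so $Q_\lambda$ is a trigonometric polynomial with the stated degree and bound. Multiply it by $v(\theta)(1-e^{ik(\lambda-\theta)})$, expand the geometric sum, integrate, and let $k\to\infty$. This proves the first formula in (2). The second follows from $aG_w-\bar aH_w=1$. □

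### Theorem 1

*Proof.* Take $w=F$ in Lemma 1. By (1), $|a|^2F=1+2\operatorname{Re}(\bar aH_F)$. Thus $|F-|a|^{-2}|\le2|H_F|/|a|$, and so $|\sqrt F-|a|^{-1}|\le2|H_F|$.

Write $a(\theta)=\sum_ja_je^{ij\theta}$ and $b_p=\sum_ja_jX_{j-p}$. The variables $b_0,b_1,\ldots$ are the Gram–Schmidt orthonormalization of $X_0,X_{-1},\ldots$. The coefficient of $H_F$ at frequency $p+j$ is $E(X_jb_p)$. Therefore

$$|H_F(\lambda)|=|E(R(\lambda)b_p)|,\qquad R(\lambda)=\sum_{j\ge1}e^{ij\lambda}E(X_j|\mathcal F_0).\tag{9}$$

The series $R$ is the remainder in the martingale approximation of Gordin (1969). Decomposing with the $\mathcal P_{-k}$ shows that any finite sum of its terms with indices $j\ge j_0$ has squared $L^2$ norm at most $\sum_{m\ge j_0}\Theta_2(m)^2$. So $R$ is continuous into $L^2$, and Bessel's inequality gives the asserted bound. Finally, $b_p\to0$ weakly and $R$ has compact range, so (9) tends to zero uniformly. □

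### Lemma 2

*Proof.* We use a symmetrization argument in the style of Rudelson (1999). Let $\xi_i=(\xi_{ik})_{k\le D}$, $D\ge2$, be independent complex random vectors. Put

$$v=\max_k\sum_iE|\xi_{ik}|^2,\quad z^2=E\max_{i,k}|\xi_{ik}|^2,\quad T=E\max_k\Big|\sum_i(|\xi_{ik}|^2-E|\xi_{ik}|^2)\Big| .$$

Symmetrization, the maximal inequality for Rademacher sums and Cauchy–Schwarz give $T\le Cz\sqrt{(v+T)\log D}$. Hence

$$T\le C\big(z\sqrt{v\log D}+z^2\log D\big).\tag{10}$$

If the $\xi_i$ are centered, a second symmetrization gives

$$E\max_k\Big|\sum_i\xi_{ik}\Big|^2\le C(v+T)\log D\le C(v\log D+z^2\log^2D).\tag{11}$$

Let $\lambda$ range over $n^5$ equally spaced frequencies, and put

$$u(\lambda)=\sqrt{NF(\lambda)+1},\qquad M(\ell)=\Big\|\max_{J\subset[1,n],\,|J|\le\ell}\ \max_\lambda|S_J^X(\lambda)|/u(\lambda)\Big\|_2 .$$

Clearly $M(1)\le Cn^{1/\alpha}$. Let $K\le\ell\le10N$. By (8), applied to at most $n$ intervals, replacing $X$ by $X^{(K)}$ changes $M(\ell)$ by at most $Cn^{1/\alpha}\sqrt{(\ell/K)\log n}$.

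Cut $[1,n]$ into blocks $J_i$ of length $K$, the last possibly shorter. Let $\xi_i$ have coordinates $S^{X^{(K)}}_{J\cap J_i}(\lambda)/u(\lambda)$, indexed by $(J,\lambda)$ with $|J|\le\ell$. The odd-numbered vectors are independent, and so are the even-numbered ones. By (7) and (8), $v\le C\ell/K$ and $z\le M(K)+Cn^{1/\alpha}\sqrt{\log n}$. Thus (11) gives

$$M(\ell)\le C\log^2n\,\big(M(K)+n^{1/\alpha}\sqrt{\ell/K}\big).$$

Iterating $O(\sqrt{\log n})$ times with $\ell/K\le e^{\sqrt{\log n}}$ yields $M(10N)\le n^{1/\alpha+o(1)}$.

Now let $\ell\in\{5N,10N\}$ and $W_s=(s,s+\ell]\cap[1,n]$. For each $\lambda$ define a seminorm $\mathcal N$ on series by

$$\mathcal N(Y)^2=n^{-1}\sum_s|S^Y_{W_s}(\lambda)|^2=\ell\,\big(\mathcal K_\ell*n^{-1}|S^Y_{[1,n]}|^2\big)(\lambda).$$

For $Y=X^{(N)}$, apply (10) to the vectors $(S^Y_{W_s}(\lambda)/u(\lambda))_\lambda$ within each residue class of $s$ modulo $11N$. Here $v\le Cn/N$ and $z\le n^{1/\alpha+o(1)}$. Only $O(N)$ windows are incomplete, and (7) controls their expectations. So, uniformly on the grid,

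$$\mathcal N(X^{(N)})^2=\ell\,\mathcal K_\ell*F_N+O_P\big(N^{1/2}n^{1/\alpha-1/2+o(1)}\big)u^2 .$$

The first term on the right is at most $Cu^2$.

By (8), $\mathcal N(X-X^{(N)})=O_P(N^{1/2-\beta}\sqrt{\log n})$ uniformly. By (5), $\bar X=O_P(\sqrt{F(0)/n}+1/n)$, and for the constant series $\bar X$,

$$\mathcal N(\bar X)\le C|\bar X|\min(N,1/|\lambda|)=O_P(\sqrt{N/n})\,u(\lambda).$$

The choice of $\kappa$ now gives $\mathcal K_\ell*I=\mathcal K_\ell*F_N+o_P(\eta^2)(F+1/N)$, uniformly on the grid.

Take $\tilde F=(2\mathcal K_{10N}-\mathcal K_{5N})*I$. This kernel preserves all frequencies up to $5N$, so it reproduces $F_N$. By (6), $|F_N-F|=o(\eta^2)(F+1/N)$. The bound extends off the grid by (5) and $\|\tilde F'\|_\infty\le CN^2\hat\gamma_0$. □

### Lemma 3

*Proof.* Let $U(z)=\sum_{j=0}^{n-1}(X_{n-j}-\bar X)z^j$, so that $|U|^2=nI$ on the unit circle. Consider the $O(N)$ closed discs $\Delta_k$ of radius $1/(16N)$ centered at $(1-\frac1{4N})e^{ik/(8N)}$, $0\le k\le16\pi N$.

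Regard $q$ as a polynomial in $z$, normalized by $\|q\|_\infty=1$. By Bernstein's inequality, $|q|\ge1/2$ on some $\Delta_k$. On that disc, Cauchy–Schwarz gives $|qU|^2\le CNn\int|q|^2I$. It therefore suffices to show that, for some $C_1$ and with probability tending to one,

$$\max_{\Delta_k}|U|\ge e^{-C_1\log^2n}\quad\text{for every }k.\tag{12}$$

Let $\mathcal X_t=\sigma(X_s:s\le t)$, completed. If $X_1$ were $\mathcal X_0$-measurable, all the $\mathcal X_t$ would coincide. They would then be trivial by the zero–one law, contradicting $\gamma_0>0$. So for some $c_0>0$ the stationary ergodic sequence

$$\pi_t=\sup_yP(|X_t-y|\le c_0\mid\mathcal X_{t-1})\in(0,1]$$

has $E\log\pi_t<0$. Take $\ell=\lceil C_0\log n\rceil$ with $C_0$ large. By the ergodic theorem, the event $\mathcal E=\{\prod_{n-\ell<t\le n}\pi_t\le n^{-2}\}$ has probability tending to one. We may also assume $|X_1-\bar X|\le n$.

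Write

$$(1-z)U(z)=(X_n-\bar X)+\sum_{j=1}^\ell(X_{n-j}-X_{n-j+1})z^j+V(z)-(X_1-\bar X)z^n,$$

where $V$ is $\mathcal X_{n-\ell}$-measurable. The last term is at most $ne^{-cn/N}$ on $\Delta_k$. Let $V_k$ be the polynomial of degree at most $\ell$ that interpolates $V$ at $\ell+1$ fixed equally spaced points of $\partial\Delta_k$.

Suppose (12) fails for $k$. Then the polynomial

$$(X_n-\bar X)+\sum_{j=1}^\ell(X_{n-j}-X_{n-j+1})z^j+V_k(z)$$

has modulus at most $3e^{-C_1\log^2n}$ at the interpolation points. By discrete Fourier inversion, its coefficients are at most $3(\ell+1)(32N)^\ell e^{-C_1\log^2n}$. This is below $c_0$ if $C_1$ is large. Hence the event

$$\mathcal E_k=\{|X_t-y_{t,k}|\le c_0\text{ for all }n-\ell<t\le n\}$$

occurs, where $y_{t,k}$ is $X_{t-1}$ plus the real part of the coefficient of $z^{n-t+1}$ in $V_k$. Each $y_{t,k}$ is $\mathcal X_{t-1}$-measurable, so successive conditioning gives $E(1_{\mathcal E_k}\prod_t\pi_t^{-1})\le1$. Thus $P(\mathcal E_k\cap\mathcal E)\le n^{-2}$, and a union bound proves (12). □

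### Lemma 4

*Proof.* **An exchangeability bound.** Let $\zeta_1,\ldots,\zeta_k$ be i.i.d. complex variables and $V^2=\min_y\sum_i|\zeta_i-y|^2$. For deterministic weights with $|\omega_i|\le1$ and $\sum_i\omega_i=0$, we claim that

$$P\Big(\Big|\sum_i\omega_i\zeta_i\Big|>CV\log n\Big)\le e^{-\log^2n}.\tag{13}$$

By Markov's inequality with $q=\log^2n$, it suffices to prove $\|\sum_i\omega_i\zeta_i/V\|_q\le C\sqrt q$, where $0/0=0$. We may take the weights real and, by convexity, extreme. They then lie in $\{0,\pm1\}$, and the sum consists of differences $\zeta_i-\zeta_{i'}$ over disjoint pairs. The squared moduli of these differences total at most $2V^2$. Swapping within pairs preserves both $V$ and the joint law, so Khintchine's inequality proves the claim.

**Reductions.** With probability tending to one, $\|x\|_\infty\le n$ and hence $\|x'\|_\infty\le n^2$. Then (3) is immediate for $r\le n^{-C_2}$, where $C_2=2/(1-\beta)$. For the remaining $r$, it suffices to prove (3) with $C\log^8n$ in place of $\log^9n$, for $r=1/K$ with dyadic $K\le4n^{C_2}$, and for $\lambda$ on a grid of mesh about $n^{-C_2-2}$.

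Let $y$ be defined like $x$, but from $Y=X^{(K)}$. By (8) and Markov's inequality, with probability tending to one,

$$\|x-y\|_\infty\le K^{-\beta}\log^2n\quad\text{for all these }K.\tag{14}$$

**Localization.** Fix $K$ and $\lambda$. Put $m=\lceil\log^2n\rceil$ and $R=9Km$. Let $\lambda_0=\lambda$ if $|\lambda|\ge1/R$, and $\lambda_0=0$ otherwise. The function $W(\theta)=D_{8K}(\theta-\lambda_0)^m$ satisfies $|W|\le1$, $|W(\lambda)|\ge1/2$, and $|W|\le2^{-m}$ outside $B(\lambda,1/K)$. Write

$$yW=n^{-1/2}\sum_{s=1}^{n+R}U_se^{is\theta}.$$

For $R<s\le n$, the variable $U_s$ is a fixed function of $(\epsilon_s,\ldots,\epsilon_{s-R+1})$ minus a random term not depending on $s$. We show that

$$\Big|\sum_sU_se^{is\lambda}\Big|\le C\sqrt R\,\log n\Big(\sum_s|U_s|^2\Big)^{1/2}.\tag{15}$$

If $n<9R$ this is Cauchy–Schwarz. Otherwise choose an integer $R'\in[R,8R]$ as below, and let $k=\lfloor(n-R)/R'\rfloor$. Form the classes $\{s_0+jR':0\le j<k\}$ for $R<s_0\le R+R'$. We arrange that the weights multiplying $U_s$ have a bounded sum over each class.

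- If $|\lambda|\ge1/R$, choose $R'$ with $|1-e^{iR'\lambda}|\ge1$. The weights $e^{is\lambda}$ then have bounded class sums.
- If $|\lambda|<1/R$, take $R'=R$ and $Z=\sum_{j<k}e^{ijR\lambda}$. Since $y(0)=0$, we have $\sum_sU_s=0$. So we may use the weights $e^{is\lambda}-Z/k$. Their class sums are $(e^{is_0\lambda}-1)Z$, of modulus at most $2\pi$.

Subtracting the class mean from the weights changes a class contribution by at most $C(\sum_{\rm class}|U_s|^2)^{1/2}$. After this subtraction the common random term cancels, and (13) applies. Cauchy–Schwarz over the $R'$ classes and the $O(R)$ remaining indices gives (15). There are only polynomially many choices of $K$, $\lambda$ and class, so (15) holds for all of them with probability tending to one.

By Parseval's identity and (15),

$$|y(\lambda)|^2\le CK\log^4n\int|yW|^2\le CK\log^4n\int1_{B(\lambda,1/K)}|y|^2+K^{-2\beta}.$$

Together with (14), this gives the required bound. □

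### Theorem 2

We first extract a deterministic consequence of (3).

**Lemma 5.** *Let $r_0=\eta^{1/4}/N$. Suppose that (3) holds and $\mu(B(\lambda,r_0))\le C\eta^{1/2}r_0^2$. Let $q$ be a trigonometric polynomial of degree at most $4N$ with $\|q\|_\infty\le e^{C\log^2n}$ and $\int|\theta-\lambda|^2|q|^2d\mu\le C$. Then, uniformly in $\lambda$ and $q$,*

$$\int_{B(\lambda,r_0)}|q|\,d\mu\le\eta^{1/4}n^{o(1)}.$$

*Proof.* Translate so that $\lambda=0$. By Bernstein's inequality, a Taylor polynomial $\Pi(\theta)$ of $q$, of degree $d=O(\log n)$, satisfies $|q-\Pi|\le1$ on $[-r_0,r_0]$. It suffices to treat $\Pi$, which we may assume nonzero. Put

$$r_j=2^{-j}r_0,\quad B_j=[-r_j,r_j],\quad m_j=\mu(B_j),\quad y_j=m_j/r_j^{1+2\beta}.$$

We have $\int_{B_0}|\theta\Pi|^2d\mu\le C$, so Cauchy–Schwarz gives

$$\int_{B_j\setminus B_{j+1}}|\Pi|\,d\mu\le C\sqrt{m_j}/r_j=C\sqrt{y_j}\,r_j^{\beta-1/2}.\tag{16}$$

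Call $j\ge1$ *rising* if $y_j>\max(1,y_{j-1})$. For such $j$ we have $m_{j-1}\le8m_j$ and $r_j^{2\beta}\le m_j/r_j$. By (3), the probability measure $\mu_j=\mu|_{B_j}/m_j$ then has density at most $C\log^9n/r_j$. By rearrangement, with $\Lambda=C'\log^9n$,

$$\int\log|\theta-\zeta|\,d\mu_j\ge\log(r_j/\Lambda)\quad\text{for every }\zeta\in\mathbb C.\tag{17}$$

Define $\varphi(s)$ to be $0$ for $s\le1/(2\Lambda)$, $\log(3\Lambda)$ for $1/(2\Lambda)<s\le2$, and $4/s$ for $s>2$. For rising $j$ and $|t|\le r_j/(2\Lambda)$,

$$\log|t-\zeta|-\int\log|\theta-\zeta|\,d\mu_j\le\varphi(|\zeta|/r_j).\tag{18}$$

This follows from (17) in the first two ranges, and from $\log\frac{s+1}{s-1}\le4/s$ in the third.

Let $c_j=\sum_\zeta\varphi(|\zeta|/r_j)$, summed over the roots of $\Pi$ with multiplicity. Then $\sum_jc_j\le Cd\log^2\Lambda$, so only $o(\log n)$ indices have $c_j>\sqrt{\log n}$. Let $J\le\infty$ be the first rising index with $c_J\le\sqrt{\log n}$. The sequence $\max(1,y_j)$ increases only at rising indices, and then by a factor of at most $8$. Hence $y_j\le n^{o(1)}\max(1,y_0)$ for all finite $j\le J$.

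If $J<\infty$, sum (18) over the roots. Using (17) with $\zeta=0$ and Jensen's inequality, we get for $|t|\le r_J/(2\Lambda)$

$$|\Pi(t)|\,\frac{r_J}\Lambda\le e^{c_J}\Big(\int|\theta\Pi|^2d\mu_J\Big)^{1/2}\le\frac{Ce^{c_J}}{\sqrt{m_J}}.$$

On the rest of $B_J$ use Cauchy–Schwarz as in (16). Together these give $\int_{B_J}|\Pi|\,d\mu\le n^{o(1)}\sqrt{m_J}/r_J$.

Whether or not $J$ is finite, adding (16) over $j<J$ now yields

$$\int_{B_0}|\Pi|\,d\mu\le n^{o(1)}\big(\sqrt{m_0}/r_0+r_0^{\beta-1/2}\big)\le\eta^{1/4}n^{o(1)}.\qquad\square$$

*Proof of Theorem 2.* We work on the events of Lemmas 2–4, and everything below is deterministic. Fix $1\le p\le N$ and use the notation of Lemma 1 with $w=I$. Then $\int|a|^2I=1$, $\|a\|_\infty\le e^{C\log^2n}$, and $\int I=\int\tilde F\le C$. Call a quantity *negligible* if it is $O(e^{-c\log^3n})$. It remains so when multiplied by fixed powers of $n$ and $\|a\|_\infty$.

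**Step 1: removing the troughs.** Put $\tau=\eta/N$ and $b=\frac12+\frac\kappa{2\gamma}$. Then $1/2<b<\beta$ and $\sqrt\tau\le CN^{-b}$. With $m=\lceil\log^3n\rceil$, let $\chi$ be the convolution of $1_{\{F\ge\tau\}}$ with the kernel proportional to $|D_{\lfloor N/m\rfloor}|^{2m}$ that has integral one. Then $0\le\chi\le1$, and $\chi$ has degree at most $N$.

The kernel is negligible beyond distance $Cm/N$. Over that distance $\sqrt F$ varies by $o(\sqrt\tau)$, by (5). So $\chi$ is negligible on $\{F\le\tau/2\}$, and $1-\chi$ is negligible on $\{F\ge2\tau\}$.

Define $g=\chi F_N\ge0$, which has degree at most $2N$. From Lemma 2 and (6),

$$|\chi\tilde F-g|\le C\eta g+\text{negligible},\tag{19}$$

$$|\sqrt g-\sqrt F|\le CN^{-b},\qquad|\tilde F-g|+|F-g|\le C\eta(F+1/N).\tag{20}$$

If $F(\theta_0)\le2\tau$, then $(\mathcal J_N*I)(\theta_0)=(\mathcal J_N*\tilde F)(\theta_0)\le C\tau$ by (5). Therefore

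$$\mu(S)\le C\tau/N\quad\text{for every arc $S$ of length at most $1/N$ that meets }\{F\le2\tau\}.\tag{21}$$

Set

$$A=1+\|ag\|_\infty,\qquad h=|a|\sqrt g,\qquad\omega=\|h-1\|_2 .$$

Step 5 will show that $A$ is bounded.

**Step 2: replacing $I$ by $g$.** Let $q$ be a trigonometric polynomial of degree at most $4N$ with $|q(\theta)||1-e^{i(\theta-\lambda)}|\le2|a(\theta)|$. We claim that

$$\Big|\int q(I-g)\Big|\le\eta^{1/5}A.\tag{22}$$

Apply Bernstein's inequality to $(1-e^{i(\theta-\lambda)})q$ and $(1-e^{i(\theta-\lambda)})qg$, both of which vanish at $\lambda$. This gives $\|q\|_\infty\le e^{C\log^2n}$ and $|qg|\le CA\min(N,|\theta-\lambda|^{-1})$. Since $q\chi$ has degree at most $5N$,

$$\int q(I-g)=\int q(\chi\tilde F-g)+\int q(1-\chi)I .$$

By (19), the first integral is $O(\eta A\log n)$.

For the second, split at distance $r_0=\eta^{1/4}/N$ from $\lambda$. By Cauchy–Schwarz and (21), the outer part is at most

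$$C\Big(\int_{|\theta-\lambda|>r_0}\frac{(1-\chi)\,d\mu}{|\theta-\lambda|^2}\Big)^{1/2}\le C\Big(\frac\tau{Nr_0^2}\Big)^{1/2}=C\eta^{1/4}.$$

The inner part is negligible unless $B(\lambda,r_0)$ meets $\{F\le2\tau\}$. In that case (21) and Lemma 5 bound it by $\eta^{1/4}n^{o(1)}$. This proves (22).

Put $\mathcal R=a(I-g)$. Taking $q(\theta)=a(\theta)\sum_{k\in J}e^{ik(\lambda-\theta)}$ in (22) gives

$$\|P_J\mathcal R\|_\infty\le\eta^{1/5}A\quad\text{for every integer interval }J\subset[-3N,3N].\tag{23}$$

**Step 3: $h$ is close to one in $L^2$.** We adapt the argument of Máté, Nevai and Totik (1985) for Rakhmanov's theorem. By (19),

$$1=\int\nu=\int(1-\chi)\nu+(1+O(\eta))\int h^2+\text{negligible}.$$

Consequently,

$$\int h^2\le1+C\eta,\qquad\int(1-\chi)\nu\le2\omega+C\eta.\tag{24}$$

Let $s=\sqrt{F+1/p}$ and $T=\mathcal J_p*s^{-2}\ge0$. By (5),

$$\Big|\frac{s(\theta)^2}{s(\theta-u)^2}-1\Big|\le\frac{C(|u|^\beta+\sqrt p\,|u|^{2\beta})}{s(\theta-u)}.$$

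Hence $\|Ts^2-1\|_2\le Cp^{-1/2}\|1/s\|_2=C\Omega(p)^{1/2}$. Also $\|T/p\|_2\le\Omega(p)^{1/2}$. Since $T$ has degree at most $p$, (20) gives

$$\|Tg-1\|_2\le C(\Omega(p)^{1/2}+\eta),\qquad\int T|a|^{-2}=\int TI=\int T\tilde F\le\int Tg+C\eta .$$

The arithmetic–geometric mean inequality gives $T|a|^{-2}+2h\ge3(Tg)^{1/3}$. Also $2+y-3y^{1/3}\le2(y-1)^2$ for $y\ge0$. Therefore

$$\omega^2\le2+C\eta-2\int h\le C\eta+\int\big(2+Tg-3(Tg)^{1/3}\big)\le C(\Omega(p)+\eta).\tag{25}$$

**Step 4: a commutator bound.** Commutators were used to bound orthogonal polynomials by Denisov and Rush (2017), under a condition on the reciprocal of the weight. Here we use the smoothness of $\sqrt F$ instead, and show that

$$\|P_{\le0}(g\nu_+)\|_\infty\le C(\omega+\eta)A.\tag{26}$$

Let $g_-=P_{<0}g$. Summing a geometric series gives

$$P_{\le0}(g\nu_+)(\lambda)=\int L\nu,\qquad L(\theta)=\frac{g_-(\theta)-g_-(\lambda)}{1-e^{i(\theta-\lambda)}}.$$

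The frequencies of $L$ lie in $[-2N,-1]$, so $\int L=0$.

Choose a smooth $\psi$, vanishing outside $(1,4)$, with $\sum_K\psi(j/K)=1$ for $j\ge1$, where $K=\frac12,1,2,4,\ldots$. The kernels $\Psi_K(u)=\sum_j\psi(j/K)e^{-iju}$ satisfy

$$|\Psi_K(u)|+K^{-1}|\Psi_K'(u)|\le CK(1+K|u|)^{-3}.$$

They annihilate polynomials of degree at most $K$. With $F_{1/2}=0$, we thus have $g_-=\sum_{K\le2N}g_K$, where $g_K=\Psi_K*(g-F_K)$.

By (6) and (20), $|g-F_K|\le CK^{-b}(\sqrt F+K^{-b})$. By (5), the same bound holds for $|g_K|+K^{-1}|g_K'|$. Writing $u=|\theta-\lambda|$, we obtain

$$|g_K(\theta)-g_K(\lambda)|\le C\min(1,Ku)\,K^{-b}\big(\sqrt{F(\theta)}+u^b+K^{-b}\big).$$

Sum over $K$, using $1/2<b<1$, and then apply (20):

$$|L(\theta)|\le C+C\sqrt{F(\theta)}\min(N,1/u)^{1-b}\le C+C\sqrt{g(\theta)}\,u^{b-1}.$$

The first bound shows that $|L|\le C$ on $\{F\le2\tau\}$. So $|\int L(1-\chi)\nu|\le C(\omega+\eta)$ by (24). The second bound shows that $\|L(1+h)\|_2\le CA$, because $u^{b-1}$ is square integrable and $h\sqrt g=|a|g$. Since $L\chi|a|^2$ has degree at most $4N$, (19) and $\int L=0$ give

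$$\Big|\int L\chi\nu\Big|=\Big|\int L|a|^2\chi\tilde F\Big|\le\int|L|\big(|h^2-1|+C\eta h^2\big)+\text{negligible}\le C(\omega+\eta)A .$$

This proves (26).

**Step 5: closing the estimate.** By (1), $g\nu_+=\overline{ag}\,H_I$ and $g+g\nu_+=ag\,G_I$. Apply $P_{\le0}$ and discard the products that have only positive frequencies:

$$P_{\le0}(g\nu_+)=P_{\le0}\big(\overline{H_g}\,P_{\le3N}H_I\big),\qquad P_{\le0}(g+g\nu_+)=P_{\le0}\big(\overline{G_g}\,P_{\le2N}G_I\big).$$

Here $P_{\le3N}H_I=H_g+P_{(p,3N]}\mathcal R$ and $P_{\le2N}G_I=G_g+\overline{P_{[-2N,0]}\mathcal R}$.

For trigonometric polynomials $t$ of degree $O(N)$ we have $\|P_{\le0}t\|_\infty\le C\log n\,\|t\|_\infty$. For real $t$ we also have $\|t\|_\infty\le3\|P_{\le0}t\|_\infty$. Put $A'=1+\|G_g\|_\infty+\|H_g\|_\infty$. Then (23) and (26) give

$$\|H_g\|_\infty^2+\big\||G_g|^2-g\big\|_\infty\le C(\omega+\eta)A+C\eta^{1/5}(\log n)AA'.\tag{27}$$

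The Yule–Walker equations give $ag=\overline{G_g}+H_g-P_{[1,p]}\mathcal R$, so $A\le2A'$ by (23). As $\omega$ and $g$ are bounded, (27) implies $A'^2\le C+CA'+o(1)A'^2$. Hence $A$ and $A'$ are bounded. By (25), the right side of (27) is then at most $C(\Omega(p)^{1/2}+\eta^{1/5}\log n)$.

Finally, apply (22) to $Q_\lambda$ and use (2):

$$\big||a(\lambda)|^{-1}-|G_g(\lambda)|\big|\le|H_g(\lambda)|+C\eta^{1/5}.$$

Combine this with $\big||G_g|-\sqrt g\big|\le\big||G_g|^2-g\big|^{1/2}$ and (20). Since $|a|^{-2}=2\pi\hat f_p$, we obtain (4) with $c=\kappa/11$.

The process is purely nondeterministic by the zero–one law, so $\int\log F>-\infty$ by the Szegő–Kolmogorov formula. Thus

$$\Omega(p)\le p^{-1/2}+\int1_{\{F\le p^{-1/2}\}}=o(1/\log p).$$

Since $f$ and $\Omega$ are bounded, (4) gives the same bound for $|\hat f_p-f|$, up to a constant. Orders $p=O(n^\gamma)$ are covered by slightly increasing $\gamma$. □

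### Corollary 1

*Proof.* For fixed $p$, ergodicity gives $\hat\sigma_p^2\to\sigma_p^2$ and $\hat f_p\to f_p$ uniformly, in probability. If $f_p\ne f$, then $\sigma_{p'}^2<\sigma_p^2$ for some $p'>p$, because otherwise all later fits would equal $f_p$. In that case $P(\hat p=p)\to0$. So for each fixed $p_0$ the error tends to zero in probability on $\{\hat p\le p_0\}$. On $\{\hat p>p_0\}$, Theorem 2 bounds it by $C\Omega(p_0)^{1/4}+o_P(1)$. Let $p_0\to\infty$. □

### Theorem 3

*Proof.* Let $\mathcal B$ be the Banach space of series $\psi(z)=\sum_{j\ge0}\psi_jz^j$ with real coefficients, $\psi(1)=0$, and finite norm $\sum_j(1+j)^\beta|\psi_j|$. For nonzero $\psi\in\mathcal B$, take $X_t=\sum_j\psi_j\epsilon_{t-j}$ with standard normal $\epsilon_t$. Then $F=|\psi|^2$, $f(0)=0$, and $\Theta_\alpha(m)=O(m^{-\beta})$ for all $\alpha$.

For each $M$ the set $\{\psi\ne0:\sup_pf_p(0)>M\}$ is open. We show that it is dense.

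**A lower bound.** Let $\psi\in\mathcal B$ be a nonzero polynomial. Then $X_t=Y_t-Y_{t-1}$ for a finite moving average $Y$, and $R(0)=-Y_0$ in (9). At frequency zero all quantities in (1) are real and $F(0)=0$. Hence $G_F(0)=-H_F(0)$ and $1=-2a(0)H_F(0)$. It follows that

$$2\pi f_p(0)=4\big(E(Y_0b_p)\big)^2 .$$

For a real polynomial $W=\sum_jw_jz^j$ of degree less than $p_*$, put $Z=\sum_jw_j(X_{-j}-X_{-j-1})$. This lies in the span of $b_0,\ldots,b_{p_*}$, and $E(Y_0Z)=-\int zWF$, where $z=e^{i\theta}$. By Cauchy–Schwarz,

$$\sum_{p\le p_*}f_p(0)\ge\frac2\pi\,\frac{|\int zWF|^2}{\int|(1-z)W|^2F}.\tag{28}$$

**Density.** Regard $D_m$ as a polynomial in $z$. Polynomials are dense in $\mathcal B$. For a polynomial $\psi=(1-z)\psi_1$ and $j\ge1$,

$$\psi D_m^j=m^{-1}(1-z^m)\psi_1D_m^{j-1}$$

has norm $O(m^{\beta-1})$. So $\psi(1-D_m)^d\to\psi$, and polynomials divisible by $(1-z)^d$ are dense for each $d$.

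Fix $\beta'\in(\beta,1/2)$ and $d$ with $3/(d+1)<1-2\beta'$. Given a polynomial $\psi_*$ divisible by $(1-z)^d$, let

$$\psi=\psi_*+\xi,\qquad\xi=m^{-\beta'}(1-z^m)D_m^2 .$$

The norm of $\xi$ in $\mathcal B$ is $O(m^{\beta-\beta'})\to0$. Its coefficients show that

$$v:=\|\xi\|_2^2\asymp m^{-1-2\beta'},\qquad\|(1-z)\xi\|_2^2\le Cv/m^2 .$$

Take $k=\lceil m^{3/(d+1)}\rceil$, $W=D_k^{d+1}$ and $p_*=(d+1)k=o(m)$. On the circle,

$$|W|\le1,\qquad|1-zW|\le p_*|1-z|,\qquad|(1-z)W\psi_*|+|W\psi_*^2|\le Ck^{-d-1}\le Cm^{-3}.$$

The denominator in (28) is therefore at most $Cv/m^2$, while

$$\int zWF=v+O\big(p_*v/m+m^{-3/2}\sqrt v+m^{-3}\big)=v(1+o(1)).$$

Thus $\max_{p\le p_*}f_p(0)\ge cm^2v/p_*\ge cm^{1-2\beta'-3/(d+1)}\to\infty$. This proves density.

**Conclusion.** By Baire's theorem, some $\psi\in\mathcal B$ has $\sup_pf_p(0)=\infty$. Choose a subsequence along which $f_p(0)\to\infty$. For each fixed $p$, $\hat f_p(0)\to f_p(0)$ in probability. Letting $p_n$ move along the subsequence slowly enough completes the proof. □

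### Theorem 4

*Proof.* For a unit vector $y$, the quadratic form of $\hat\Gamma^{AR}_{n,p}-\Gamma_n$ equals $2\pi\int|\sum_jy_je^{ij\theta}|^2(\hat f_p-f)$. Hence $\rho(\hat\Gamma^{AR}_{n,p}-\Gamma_n)\le2\pi\|\hat f_p-f\|_\infty$, and Theorem 2 and Corollary 1 give the first two claims.

For the last, taking $y$ constant on its first $k$ coordinates and zero elsewhere gives $\rho(\hat\Gamma^{AR}_{n,p})\ge2\pi(\mathcal K_k*\hat f_p)(0)$. For fixed $p$ and a large fixed $k$, this exceeds $f_p(0)$ with probability tending to one. Since $\rho(\Gamma_n)$ is bounded, a sufficiently slow choice of $p_n$ in the preceding proof gives the claim. □
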